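# A Cascade Proof of Local Ultimate Boundedness for Output-Feedback Adaptive Optimal Control with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the local uniform ultimate boundedness theorem of Ogri, Qureshi, Bell, and Kamalapurkar for observer-based, critic-only adaptive optimal control. The setting is theirs: bounded Jacobians, a value function and a barrier that are continuously differentiable on a compact set, a rank condition, and a gain condition. The closed loop is treated as a cascade. Since the input is saturated, the critic is a least-squares estimator with bounded noise, whatever the plant does. The observer error decays locally, whatever the input is. The value function alone then confines the plant. The printed hypotheses are repaired in three places. The observer inequality, which has no solution as printed, is replaced by the standard mean-value inequality. Two constants in the gain condition are required to be valid bounds, which their printed values need not be. One comparison function is allowed to be positive at zero.

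## 1 Introduction

A controller that learns from output measurements has three errors to keep bounded: the regulation error, the state estimation error, and the weight estimation error. Ogri, Qureshi, Bell, and Kamalapurkar [9] combine a projection-based observer, a saturated policy, a barrier penalty, and a least-squares critic. Their main result [9, Theorem 12] states that the three errors are locally uniformly ultimately bounded under a rank condition, a matrix inequality for the observer, and a gain condition.

### Related Work on Composite Lyapunov Functions

The proof in [9] follows a route that is common in approximate dynamic programming [3, 4, 12]. Lyapunov functions for the subsystems are added, and the cross terms in the derivative are absorbed by completing squares. The closest predecessor is [8], which has no barrier. In both [8] and [9], the Bellman error (BE) is first expanded using logarithmic identities and an approximation of the sign function by the hyperbolic tangent, as in [7]. The proof in [9] also uses a parameter-varying representation of the projection, three Schur complements, and a cited lemma on the least-squares gain.

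### Separate Analysis of the Estimator and the Plant

Bounding an estimator first, and then treating its error as a disturbance, is the idea behind modular adaptive control [6] and cascade arguments based on input-to-state stability [11]. A critic is analyzed on its own, for a fixed policy, in [12]. As noted in [10], where the BE is also written as an affine function of the weights at a fixed input, such an analysis ordinarily presupposes that the state is bounded. The least-squares computation used below is classical [2] (see also [3, Lemma 1]), and the observer estimate follows Zemouche, Boutayeb, and Bara [13]. None of these tools is claimed as new.

### Contribution

The simplification comes from the fact that the circularity noted in [10] is absent from the design in [9]. The critic sees only extrapolation points in a compact set and inputs in a compact cube. Its residual is therefore bounded by continuity, and the weights can be estimated before the plant is considered.

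As a result, the BE is never expanded, no composite Lyapunov function is differentiated, and no Lipschitz constant for the policy is needed. The projection is never active, and no external stability theorem is invoked. The proof also shows that the observer error decays exponentially and does not enter the ultimate bound. The admissible size of the initial estimation errors is obtained by compactness. The explicit radii at the end of the proof in [9], which are not part of its statement, are recovered in Section 6.3 from two further properties used there.

The observer inequality printed in [9] is infeasible, so the printed theorem holds vacuously. That fact is not used in the proof. Theorem 7 is proved under the satisfiable inequality (3) and the gain condition of [9]. In that condition, two constants are required to bound the quantities they stand for, and the upper comparison function need not vanish at zero.

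### Organization

Section 2 describes the system, Section 3 treats the observer, and Section 4 recalls the controller. Section 5 contains the critic estimate and the main theorem. Section 6, on which the proof does not depend, compares the theorem with the printed one, and Section 7 concludes.

### 1.1 Notation

Norms are Euclidean or induced, and $\mathcal B(0,a)$ is the closed ball of radius $a$. Gradients are row vectors, and $\tanh$ acts componentwise. Inequalities between symmetric matrices refer to the semidefinite order, while $[K_1,K_2]$ is the set of matrices lying entrywise between $K_1$ and $K_2$. A class $\mathcal K$ function is continuous, strictly increasing, and zero at zero.

## 2 Problem Formulation and Preliminaries

The plant is

$$\dot x=f(x)+g(x)u,\qquad y=Cx,\tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathcal U:=[-\overline u,\overline u]^m$. Fix a compact ball $\mathcal X\subset\mathbb R^n$ and a radius $\overline\chi>0$ with $\mathcal B(0,\overline\chi)\subset\mathcal X$.

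**Assumption 1.** The functions $f$ and $g$ are differentiable, and for all $x\in\mathcal X$ and $u\in\mathcal U$,

$$\nabla f(x)\in[K_{f_1},K_{f_2}],\qquad \nabla_x\big(g(x)u\big)\in[K_{g_1},K_{g_2}].$$

These are the bounds used in [9, (7), (8)]. The closed-loop error is $Z:=[x^\top,\tilde x^\top,\tilde W_c^\top]^\top$, where $\tilde x$ and $\tilde W_c$ are the state and weight estimation errors defined below. Initial times satisfy $t_0\ge0$. Uniqueness of solutions is not needed, since each statement applies to every maximal solution.

**Definition 2** (cf. [5, Definition 4.6]). The error $Z$ is *locally uniformly ultimately bounded* if there are constants $z_0,z_1>0$ and $T\ge0$, independent of $t_0$, such that every solution with $\|Z(t_0)\|\le z_0$ exists for all $t\ge t_0$ and satisfies $\|Z(t)\|\le z_1$ for $t\ge t_0+T$.

## 3 Observer Analysis using Jacobian Bounds

Let $\pi$ be the point of $\mathcal X$ nearest to the estimate $\hat x$, and let $\tilde x:=x-\hat x$. The observer of [9] is

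$$\dot{\hat x}=f\big(\pi+L_1(y-C\pi)\big)+g\big(\pi+L_2(y-C\pi)\big)u+L_3(y-C\pi).\tag{2}$$

Write $\mathcal A:=J_f(I-L_1C)+J_g(I-L_2C)-L_3C$. The condition on the gains is that, for some $P=P^\top>0$ and $\alpha>0$,

$$\begin{gathered}\|L_1C\|\le1,\qquad\|L_2C\|\le1,\qquad \mathcal A^\top P+P\mathcal A\le-2\alpha P\\ \text{for all }J_f\in[K_{f_1},K_{f_2}]\text{ and }J_g\in[K_{g_1},K_{g_2}].\end{gathered}\tag{3}$$

As in [13], it suffices to check the vertices of the two boxes. For fixed $L_1$, $L_2$, and $\alpha$, this gives finitely many linear matrix inequalities in $P$ and $PL_3$.

**Lemma 3.** Suppose that Assumption 1 and (3) hold. On any interval starting at $t_0$ on which $u\in\mathcal U$ and $\|x\|+2\|\tilde x\|\le\overline\chi$,

$$\|\tilde x(t)\|\le\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}\;e^{-\alpha(t-t_0)}\|\tilde x(t_0)\|.\tag{4}$$

**Proof.** The points $x$, $\hat x$, and $x_i:=x-(I-L_iC)\tilde x$, $i=1,2$, lie in $\mathcal B(0,\overline\chi)\subset\mathcal X$. Hence $\pi=\hat x$ and

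$$\dot{\tilde x}=f(x)-f(x_1)+\big(g(x)-g(x_2)\big)u-L_3C\tilde x.$$

By the mean value theorem, applied to each component, $\dot{\tilde x}=\mathcal A\tilde x$ for some $J_f$ and $J_g$ in the two boxes. Therefore $\frac{d}{dt}(\tilde x^\top P\tilde x)\le-2\alpha\,\tilde x^\top P\tilde x$, which gives (4). ∎

## 4 Control Design

This section recalls the design and the standing assumptions of [9].

### 4.1 Cost and Value Function Approximation

For a constant $\chi>0$, the state is augmented with the robustifying term $\xi(t):=\chi e^{-\alpha t}$. Then $\zeta:=[x^\top,\xi]^\top$ satisfies $\dot\zeta=F(\zeta)+G(\zeta)u$, where $F:=[f^\top,-\alpha\xi]^\top$ and $G:=[g^\top,0]^\top$. The running cost is

$$r(\zeta,u):=Q(x)+U(u)+B_r(\zeta),\qquad U(u):=2\overline u\sum_{i=1}^m r_i\int_0^{u_i}\tanh^{-1}(v/\overline u)\,dv.\tag{5}$$

Here $R:=\operatorname{diag}(r_1,\dots,r_m)>0$, and $Q$ is continuous with $Q(x)\ge\underline q(\|x\|)$ for a class $\mathcal K$ function $\underline q$. The function $U$ is nonnegative. It is continuous on the closed cube $\mathcal U$, because $\tanh^{-1}$ is integrable on $(-1,1)$.

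The barrier for the safe set $\{h\ge0\}$ is $B_r(\zeta):=(b_r(\zeta)-b_r(0))^2$, where $b_r:=\ln\big(1+1/(\kappa h_r)\big)$, $h_r:=h(x)-\ell\xi$, and $\kappa,\ell>0$. Only its nonnegativity and the following regularity are used.

**Assumption 4.** On a compact set $\Omega\supset\mathcal X\times[0,\chi]$, the barrier $B_r$, a basis $\phi:\Omega\to\mathbb R^L$, and a function $V^*$ (in [9], the optimal value function) are continuously differentiable. The Hamilton–Jacobi–Bellman equation holds on $\Omega$:

$$\nabla V^*(F+Gu^*)+r(\zeta,u^*)=0,\qquad u^*:=-\overline u\tanh\Big(\tfrac1{2\overline u}R^{-1}G^\top(\nabla V^*)^\top\Big).\tag{6}$$

Write $V^*=W^\top\phi+B_r+\epsilon$, with ideal weights $W$ and reconstruction error $\epsilon$. For an estimate $\hat W_c$, let $\tilde W_c:=W-\hat W_c$ and

$$\hat V:=\hat W_c^\top\phi+B_r,\qquad \hat u(\zeta,\hat W_c):=-\overline u\tanh\Big(\tfrac1{2\overline u}R^{-1}G^\top(\nabla_\zeta\hat V)^\top\Big).\tag{7}$$

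The applied input is $u=\hat u(\hat\zeta,\hat W_c)\in\mathcal U$, where $\hat\zeta:=[\hat x^\top,\xi]^\top$.

### 4.2 Bellman Error and Update Laws

Fix piecewise continuous extrapolation trajectories $\zeta_1,\dots,\zeta_N:\mathbb R_{\ge0}\to\Omega$ and gains $k_c,\beta,\gamma_c>0$. With $\hat u_k:=\hat u(\zeta_k,\hat W_c)$ and all functions evaluated at $\zeta_k$, let

$$\hat\delta_k:=\nabla_\zeta\hat V\,(F+G\hat u_k)+r(\zeta_k,\hat u_k),\qquad \omega_k:=\nabla\phi\,(F+G\hat u_k),\qquad \rho_k:=1+\gamma_c\|\omega_k\|^2.$$

The update laws, started from $\Gamma(t_0)=\Gamma_0=\Gamma_0^\top>0$, are

$$\dot{\hat W}_c=-\frac{k_c}N\Gamma\sum_{k=1}^N\frac{\omega_k}{\rho_k}\hat\delta_k,\qquad \dot\Gamma=\beta\Gamma-k_c\Gamma S\Gamma,\qquad S:=\frac1N\sum_{k=1}^N\frac{\omega_k\omega_k^\top}{\rho_k^2}.\tag{8}$$

Neither $x$ nor $\hat x$ appears in (8).

## 5 Stability Analysis

The critic is analyzed first, under the rank condition of [9].

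**Assumption 5.** There is a constant $\underline c_1>0$ such that $S(t)\ge\underline c_1I$ along all solutions under consideration.

Substituting $\hat W_c=W-\tilde W_c$ in $\nabla_\zeta\hat V$, and leaving $\hat u_k$ as it is, gives

$$\hat\delta_k=-\omega_k^\top\tilde W_c+\Delta_k,\qquad \Delta_k:=(W^\top\nabla\phi+\nabla B_r)(F+G\hat u_k)+r(\zeta_k,\hat u_k).\tag{9}$$

The residual $\Delta_k$ is a continuous function of $(\zeta_k,\hat u_k)$, which ranges in the compact set $\Omega\times\mathcal U$. It is therefore bounded, however large the weights are. Let $\overline\Delta>0$ be any bound on all $|\Delta_k|$, and let $\overline\omega>0$ be any bound on all $\|\omega_k/\rho_k\|$. The value $\overline\omega=1/(2\sqrt{\gamma_c})$ is always admissible.

With $\sigma:=e^{-\beta(t-t_0)}$, the gain matrix is given by

$$\Gamma^{-1}(t)=\sigma\Gamma_0^{-1}+k_c\int_{t_0}^te^{-\beta(t-\tau)}S(\tau)\,d\tau,\tag{10}$$

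since the right-hand side is positive definite and its inverse solves the equation for $\Gamma$ in (8). Because $\underline c_1I\le S\le\overline\omega^2I$,

$$(1-\sigma)\frac{k_c\underline c_1}{\beta}I\le\Gamma^{-1}(t)-\sigma\Gamma_0^{-1}\le(1-\sigma)\frac{k_c\overline\omega^2}{\beta}I.\tag{11}$$

Thus $\underline\Gamma I\le\Gamma\le\overline\Gamma I$ for positive constants that depend neither on $t_0$ nor on the solution. Fix any such constants, and let

$$\underline c:=\frac{\beta}{2k_c\overline\Gamma}+\frac{\underline c_1}2,\qquad w:=\frac{\overline\Delta}{\sqrt{\underline c}}.\tag{12}$$

**Lemma 6.** Under Assumptions 1, 4, and 5, solutions of (8) exist for all $t\ge t_0$ and satisfy

$$\|\tilde W_c(t)\|\le\sqrt{\overline\Gamma/\underline\Gamma}\;e^{-\beta(t-t_0)/2}\|\tilde W_c(t_0)\|+w.\tag{13}$$

Moreover, $\underline c\le\overline\omega^2$.

**Proof.** Let $E:=\tilde W_c^\top\Gamma^{-1}\tilde W_c$ and $e_k:=\omega_k^\top\tilde W_c/\rho_k$. By (10), $\frac d{dt}\Gamma^{-1}=-\beta\Gamma^{-1}+k_cS$. Using (8), (9), and $\rho_k\ge1$,

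$$\dot E+\beta E=\frac{k_c}N\sum_k\big(2e_k\Delta_k-(2\rho_k-1)e_k^2\big)\le\frac{k_c}N\sum_k\big(2e_k\Delta_k-e_k^2\big)\le k_c\overline\Delta^2.\tag{14}$$

Hence $E(t)\le\sigma E(t_0)+(1-\sigma)k_c\overline\Delta^2/\beta$.

The smallest eigenvalue $\lambda$ of $\Gamma^{-1}(t)$ is at least $1/\overline\Gamma$. By (11), it is also at least $(1-\sigma)k_c\underline c_1/\beta$. Averaging the two bounds gives

$$\lambda\ge(1-\sigma)k_c\underline c/\beta.\tag{15}$$

Therefore $\|\tilde W_c\|^2\le E/\lambda\le\sigma\overline\Gamma E(t_0)+w^2$, which implies (13). Since $\hat W_c$ and $\Gamma$ are bounded, the solution exists for all time. Letting $t\to\infty$ in (15) and in the upper bound of (11) gives $\underline c\le\overline\omega^2$. ∎

To state the gain condition, choose constants such that, on $\Omega$,

$$\|G\|\le\overline G,\qquad\|\nabla\epsilon\|\le\overline{\nabla\epsilon},\qquad\big\|\tfrac12R^{-1}G^\top\nabla\phi^\top\big\|\le\overline G_{\phi R},\qquad\|\nabla V^*G\|\le\overline p.$$

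Define

$$\varpi_1:=\overline p\,\overline G_{\phi R},\qquad\varpi_2:=k_c\overline\omega\,\overline\Delta,\qquad\iota_0:=\tfrac12\,\overline p\,\lambda_{\max}(R^{-1})\,\overline G\,\overline{\nabla\epsilon},\tag{16}$$

and let $\iota$ be any constant with

$$\iota\ge\iota_0+\frac{(\varpi_1+\varpi_2)^2}{2k_c\underline c}.\tag{17}$$

In [9], $\iota$ is the right-hand side of (17) plus a nonnegative observer term, with the values of $\overline p$ and $\overline\omega$ discussed in Section 6.2.

The gain condition of [9] is phrased in terms of $V_L:=V^*(\zeta)+\tilde x^\top P\tilde x+\frac12\tilde W_c^\top\Gamma^{-1}\tilde W_c$ and fixed comparison functions such that, for $\|Z\|\le\overline\chi$ and all times,

$$\begin{gathered}\underline\upsilon_l(\|Z\|)\le V_L\le\overline\upsilon_l(\|Z\|),\\ \upsilon_l(\|Z\|)\le\tfrac12\underline q(\|x\|)+\tfrac12\alpha\lambda_{\min}(P)\|\tilde x\|^2+\tfrac14k_c\underline c\|\tilde W_c\|^2.\end{gathered}\tag{18}$$

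The definition of $\upsilon_l$ is read as an inequality, as in [8]. The functions $\upsilon_l$ and $\underline\upsilon_l$ are of class $\mathcal K$. The function $\overline\upsilon_l$ is of class $\mathcal K$ in [9], but here it need only be continuous and strictly increasing. This relaxation matters because $B_r$, and with it the optimal cost, is positive at $x=0$ when $\xi>0$.

**Theorem 7** (cf. [9, Theorem 12]). Consider the system (1) with the observer (2), the input $u=\hat u(\hat\zeta,\hat W_c)$, and the update laws (8). If

- **H1:** Assumptions 1, 4, and 5 hold,
- **H2:** the observer gains satisfy (3), and
- **H3:** the quantities in (16)–(18) satisfy the gain condition

$$\overline\upsilon_l\big(\upsilon_l^{-1}(\iota)\big)\le\underline\upsilon_l(\overline\chi),\tag{19}$$

then $Z$ is locally uniformly ultimately bounded.

More precisely, $s:=\underline q^{-1}(\iota)$ satisfies $\overline\upsilon_l(s)<\underline\upsilon_l(\overline\chi)$. For each $a\ge s$ with $\overline\upsilon_l(a)<\underline\upsilon_l(\overline\chi)$, there are $\eta_0>0$ and $T\ge0$, independent of $t_0$, with the following property. Every solution with $\|x(t_0)\|\le a$ and $\|\tilde x(t_0)\|,\|\tilde W_c(t_0)\|\le\eta_0$ exists for all $t\ge t_0$, keeps $x$ and $\hat x$ in $\mathcal B(0,\overline\chi)$, and satisfies (4), (13), and

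$$\|x(t)\|\le\underline\upsilon_l^{-1}\big(\overline\upsilon_l(s)\big)\quad\text{for }t\ge t_0+T.$$

**Proof.** *Step 1: the gain condition leaves a margin.* Setting $\tilde x=0$ and $\tilde W_c=0$ in (18) gives, for $\|x\|\le\overline\chi$,

$$\underline\upsilon_l(\|x\|)\le V^*(\zeta)\le\overline\upsilon_l(\|x\|),\qquad 2\upsilon_l(\|x\|)\le\underline q(\|x\|).\tag{20}$$

Let $\mu:=\upsilon_l^{-1}(\iota)$. By (19) and (20), $\mu\le\overline\chi$ and $\underline q(\mu)\ge2\iota>0$. Hence $s$ is well defined and $0<s<\mu$. Since $\underline c\le\overline\omega^2$, the radius $w$ is at most $\varpi_2/(k_c\underline c)$. Together with (17), (19), and $2\varpi_1\varpi_2<(\varpi_1+\varpi_2)^2$, this yields

$$\iota_0+\varpi_1w<\underline q(s),\qquad\overline\upsilon_l(s)<\underline\upsilon_l(\overline\chi).\tag{21}$$

*Step 2: the value function decreases where $\|x\|\ge s$.* Suppose first that $\hat x=x\in\mathcal X$. The function $\tanh$ is 1-Lipschitz, and $\nabla V^*-\nabla_\zeta\hat V=\tilde W_c^\top\nabla\phi+\nabla\epsilon$. Hence $\overline p\,\|\hat u-u^*\|\le\iota_0+\varpi_1\|\tilde W_c\|$, and (6) gives

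$$\dot V^*=-r(\zeta,u^*)+\nabla V^*G\,(\hat u-u^*)\le-Q(x)+\iota_0+\varpi_1\|\tilde W_c\|.\tag{22}$$

In general, $\dot V^*=\nabla V^*(\zeta)\big(F(\zeta)+G(\zeta)\hat u(\hat\zeta,\hat W_c)\big)$. This is a uniformly continuous function of $(x,\hat x,\xi,\tilde W_c)$ on the compact set $\mathcal X^2\times[0,\chi]\times\mathcal B(0,w+1)$. Where $\hat x=x$, $\|x\|\ge s$, and $\|\tilde W_c\|\le w$, it is at most the negative constant $\iota_0+\varpi_1w-\underline q(s)$. Consequently, there are $\nu>0$ and $\eta\in(0,1)$ such that, for $x,\hat x\in\mathcal X$,

$$\|x\|\ge s,\quad\|\tilde x\|\le\eta,\quad\|\tilde W_c\|\le w+\eta\quad\Longrightarrow\quad\dot V^*\le-\nu.\tag{23}$$

*Step 3: the solution stays where these estimates apply.* Let $b:=\underline\upsilon_l^{-1}(\overline\upsilon_l(a))$, so that $a\le b<\overline\chi$. Decrease $\eta$ until $b+2\eta<\overline\chi$. Choose $\eta_0$ so small that, for initial errors of norm at most $\eta_0$, the right-hand sides of (4) and (13) are at most $\eta$ and $w+\eta$, respectively.

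Let $[t_0,t_1)$ be the maximal interval on which the solution exists and $\|x\|+2\|\tilde x\|<\overline\chi$. On this interval, Lemmas 3 and 6 give $\|\tilde x\|\le\eta$ and $\|\tilde W_c\|\le w+\eta$. Whenever $V^*>\overline\upsilon_l(s)$, (20) gives $\|x\|>s$, so $\dot V^*\le-\nu$ by (23). Therefore

$$\underline\upsilon_l(\|x(t)\|)\le V^*(\zeta(t))\le\max\big\{\overline\upsilon_l(s),\ \overline\upsilon_l(a)-\nu(t-t_0)\big\}.\tag{24}$$

In particular, $\|x\|+2\|\tilde x\|\le b+2\eta<\overline\chi$ on $[t_0,t_1)$. Since $\hat W_c$ and $\Gamma$ are also bounded, a finite $t_1$ would contradict maximality. Hence $t_1=\infty$, and (24) gives the bound on $x$ with $T:=(\overline\upsilon_l(a)-\overline\upsilon_l(s))/\nu$. Definition 2 holds with $z_0=\min\{a,\eta_0\}$ and $z_1=b+w+2\eta$. ∎

**Remark 8.** The gain condition is used only to obtain (21), and (21) needs comparison functions only for $V^*$. The function $V_L$ was introduced solely to state the hypothesis in the form used in [9].

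## 6 Comparison with the Printed Theorem

### 6.1 The Observer Inequality

In [9, (17)], a block matrix $M$ is required to be negative definite for every $\theta$ in a set $\mathcal O$. Its upper left block is

$$\theta^\top(A-L_3C)^\top P+P(A-L_3C)\theta+2\alpha P,\qquad A:=K_{f_1}+K_{g_1}.$$

The associated quadratic form is positive on every nonzero vector in the kernel of $\theta$, so the requirement fails for singular $\theta$. If $\mathcal O$ consists of all matrices with entries in $[0,1]$, it contains $0$. If it consists only of the matrices arising in $x-\pi=\theta\tilde x$, it still contains a singular one: take $x\in\partial\mathcal X$ and $\hat x\ne x$ on the outward normal at $x$.

The simulations in [9] impose the inequality at $\theta=I$ only, which does not imply (4). Take $f(x)=x$, $g=C=1$, $[K_{f_1},K_{f_2}]=[-49,1]$, $K_{g_1}=K_{g_2}=0$, zero observer gains, $\alpha=1$, and $P=25\sqrt2$. Then

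$$M=\begin{bmatrix}-2400\sqrt2&100\\100&-3\end{bmatrix}<0,$$

while $\dot{\tilde x}=\tilde x$ for $\hat x\in\mathcal X$.

Condition (3) can be met for the plant simulated in [9]. There $C=[0,1]$, the first row of $J_f+J_g$ is $[-1,1]$, and the second row is bounded. Thus (3) holds for any $\alpha\in(0,1)$ with $P=I$, $L_1=L_2=0$, and $L_3=[0,l]^\top$ for large $l$.

### 6.2 The Constants in the Gain Condition

The constants printed in [9] correspond to

$$\overline p=\overline G\big(\overline W\,\overline{\nabla\phi}+\overline{\nabla\epsilon}\big),\qquad\overline\omega=\frac1{2\sqrt{\gamma_c\underline\Gamma}},$$

where $\overline W$ and $\overline{\nabla\phi}$ bound $\|W\|$ and $\|\nabla\phi\|$. The second is a valid bound when $\underline\Gamma\le1$, but not in general. The first omits the barrier, and becomes valid when $\overline G\max_\Omega\|\nabla B_r\|$ is added.

The omission is harmless if $w\le\overline W$. Let $p:=\nabla V^*G$ and $\hat p:=\nabla_\zeta\hat V\,G$. The input $\hat u$ minimizes the convex function $u\mapsto\hat pu+U(u)$, whose gradient vanishes there (cf. [1]). Hence $\hat p(\hat u-u^*)\le U(u^*)$, and the equality in (22) gives

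$$\dot V^*\le-Q(x)+(p-\hat p)(\hat u-u^*).$$

The barrier cancels in $p-\hat p$, whose norm is at most the printed $\overline p$ when $\|\tilde W_c\|\le\overline W$. The proof uses (22) only for $\|\tilde W_c\|\le w$. Therefore Theorem 7 holds with the printed $\iota$ whenever $\underline\Gamma\le1$ and $\overline W\ge w$. Both can be arranged by loosening these two bounds, at the price of a larger $\iota$.

### 6.3 Explicit Radii

The radii at the end of the proof in [9] rely on two further properties, taken there to hold for all $\|Z\|\le\overline\chi$:

1. $\frac d{dt}(\tilde x^\top P\tilde x)\le-2\alpha\,\tilde x^\top P\tilde x$.
2. $\hat\zeta\in\Omega$ and $\|\hat u(\hat\zeta,W)-\hat u(\zeta,W)\|\le\ell_u\|\tilde x\|$ for a constant $\ell_u$.

The first follows from the proof of Lemma 3 if $\mathcal B(0,3\overline\chi)\subset\mathcal X$. Assume both, and add the observer term $(\overline p\ell_u)^2/(4\alpha\lambda_{\min}(P))$ to the right-hand side of (17), as in [9].

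The bound in (22) then holds for $\hat x\neq x$ with the extra term $\overline p\ell_u\|\tilde x\|$. The first inequality in (14) gives $\frac12\dot E\le-k_c\underline c\|\tilde W_c\|^2+\varpi_2\|\tilde W_c\|$. Adding the three estimates and applying Young's inequality yields $\dot V_L\le\iota-2\upsilon_l(\|Z\|)$, so $\dot V_L\le-\iota$ whenever $V_L\ge\overline\upsilon_l(\mu)$. By (19), every solution with $\overline\upsilon_l(\|Z(t_0)\|)<\underline\upsilon_l(\overline\chi)$ stays in $\mathcal B(0,\overline\chi)$ and eventually satisfies $\|Z\|\le\underline\upsilon_l^{-1}(\overline\upsilon_l(\mu))$.

### 6.4 Consistency of the Hypotheses

The hypotheses of Theorem 7 can hold simultaneously. Take $\dot x=-x+u$, $y=x$, $\mathcal X=[-1,1]$, $\Omega=\mathcal X\times[0,1]$, $h\equiv1$, and zero observer gains. Set $P$, $\alpha$, $R$, $\kappa$, $\chi$, $\overline\chi$, $\gamma_c$, and $\Gamma_0$ equal to $1$, so that (3) holds. For small $d>0$, let

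$$\overline u=\ell=d,\qquad k_c=\beta=1/d,\qquad Q(x)=x^2+2d^2\ln\cosh\frac{x}{2d}.$$

The barrier depends only on $\xi$, and $V^*=x^2/2+\int_0^\xi B_r(\tau)\tau^{-1}d\tau$ solves (6). Choose $\phi=x^2/2$, $W=1$, and the single extrapolation point $\zeta_1=[1,0]^\top$.

Then $\omega_1=-1+O(d)$ for all weights, so $\underline c_1=1/5$ is admissible and $1/5\le\Gamma^{-1}\le1$. One can take $\overline\Delta=O(d)$ and $\overline{\nabla\epsilon}=O(d^2)$, and hence $\iota=O(d)$. With $\upsilon_l(v)=v^2/2$, $\underline\upsilon_l(v)=v^2/10$, and $\overline\upsilon_l(v)=v^2+O(d^2)$, condition (19) holds for small $d$.

## 7 Conclusion

Under the standing assumptions of [9], the observer condition (3), and the gain condition (19), local uniform ultimate boundedness follows from three scalar differential inequalities applied in sequence. Input saturation and off-policy extrapolation allow the critic to be treated first. As in [9], the rank condition and the smoothness of the value function are assumed. The barrier is also assumed to be finite on the whole operating set, so the result does not describe trajectories that approach the boundary of the safe set.
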